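\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Counting equilibria and stable equilibria in Kopel's asymmetric duopoly
with Vieta's formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Chen used computer algebra to count the positive equilibria of Kopel's
asymmetric duopoly model and, for equal adjustment coefficients, to find
conditions for their local stability. We give short proofs of their three
theorems that can be checked by hand. After a change of variable, the count
follows from the discriminant of a cubic and the inequality between the
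arithmetic and harmonic means. Vieta's formulas then produce a second cubic,
which decides stability. The same argument gives the number of stable positive
equilibria for unequal adjustment coefficients, provided that the parameters
lie off two explicit hypersurfaces.

\vspace{10pt}
\noindent\emph{Keywords: duopoly; Kopel's model; equilibrium; local stability;
Vieta's formulas}
\end{abstract}

\section{Introduction}

When the two firms in a duopoly have unimodal reaction functions, the market
can have several equilibria, and one wants to know how many of them are stable.
A standard setting for this question is the model of Kopel \cite{Kopel}, in
which the outputs $x(t)$ and $y(t)$ evolve by
\begin{equation}\label{eq:map}
\left\{
\begin{aligned}
x(t+1)&=(1-a)x(t)+auy(t)(1-y(t)),\\
y(t+1)&=(1-b)y(t)+bvx(t)(1-x(t)).
\end{aligned}\right.
\end{equation}
Throughout, the adjustment coefficients satisfy $0<a,b\leq 1$ and the
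externality parameters satisfy $u,v>0$.

For $u=v$, the equilibria have simple closed forms. In that case, Agiza
\cite{Agiza} studied their stability when $a=b$, and Li, He and Chen \cite{LHC}
studied their bifurcations for different adjustment coefficients. For arbitrary
$u$ and $v$, Li and Chen \cite{LC} proved three theorems. The first determines
the number of positive equilibria. The second gives conditions for one or two
stable positive equilibria when $a=b=1$, and the third gives conditions for
exactly one when $a=b$. Their proofs use triangular decomposition and
resultants to cut the parameter space into regions, and then test a sample point
in each region. The expanded account by Li, Chen, Niu and Huang \cite{LCNH}
obtains the samples by cylindrical algebraic decomposition, with 39 points for
$a=b=1$ and 4947 points for $a=b$. Both papers leave open the case $a\neq b$, as
well as an algebraic condition for two stable equilibria when $a=b<1$.

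Our goal is a simpler proof of the count in \cite[Theorem 1]{LC}, and of the two
stability theorems that build on it. We parametrize the nonzero equilibria by
$z=1/(1-x)$. The equation for $z$ shows at once where its real solutions lie,
and all the quantities needed for stability can be read from its coefficients.
No decomposition of the parameter space and no sample point is needed, and no
result of \cite{LC,LCNH} is used. Since $a$ and $b$ affect stability only
through $1/a+1/b$, the argument also answers the two open questions, away from
the two hypersurfaces excluded in Theorem \ref{thm:stable}.

Section 2 locates and counts the equilibria. Section 3 counts the stable ones
and deduces the stability theorems of \cite{LC}. Section 4 concludes.

\section{Equilibrium Analysis}

The equilibria of map \eqref{eq:map} are the real solutions of
\begin{equation}\label{eq:equi}
x=uy(1-y),\qquad y=vx(1-x),
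\end{equation}
and an equilibrium is \emph{positive} if $x,y>0$. Put
\[
p=uv,\qquad R_1=p^2-4p(u+v)+18p-27 .
\]
Li and Chen attribute the first study of the number of solutions for $u\neq v$
to Li et al.\ \cite{LLSH}. The role of $R_1$ as a discriminant is known. It
arises from a resultant in \cite{LC}, and it appears in the formula in radicals
that Lu\'is \cite[Section 4.2]{Luis} gives for a fixed point of a composition of
two logistic maps. We need only the following textbook fact.

\begin{lemma}\label{lem:disc}
Let $z_1,z_2,z_3$ be the complex zeros of a real cubic $z^3+Az^2+Bz+C$. Its
discriminant is
\[
\prod_{i<j}(z_i-z_j)^2=A^2B^2-4B^3-4A^3C+18ABC-27C^2 .
\]
The zeros are real and distinct if this number is positive, and real but not all
distinct if it is zero. If it is negative, exactly one zero is real.
\end{lemma}

We shall apply it to the cubic
\[
P(z)=z^3-pz^2+pvz-pv .
\]

\begin{proposition}\label{prop:equi}
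The equilibria of map \eqref{eq:map} are $(0,0)$ and the points
\[
E(z)=\left(1-\frac1z,\ 1-\frac zp\right),
\]
where $z$ is a real zero of $P$. Every such $z$ is positive. The point $E(z)$
lies in $(0,1)\times(0,1)$ if $p>1$, and is not positive if $p\leq1$.
\end{proposition}

\begin{proof}
A solution of \eqref{eq:equi} other than $(0,0)$ has $xy\neq0$. Multiplying the
two equations shows that it lies on the hyperbola $p(1-x)(1-y)=1$, which $E(z)$,
$z\neq0$, parametrizes bijectively. On this hyperbola the second equation
implies the first, because it gives $uy(1-y)=x\,p(1-x)(1-y)=x$. At $E(z)$ the
second equation reads
\[
z^2(p-z)=pv(z-1),
\]
which is $P(z)=0$. Since $P(0)\neq0$, the numbers $p-z$ and $z-1$ have the same
sign at every real zero. Thus $1<z<p$ if $p>1$, and $p\leq z\leq1$ if $p\leq1$.
The remaining claims follow.
\end{proof}

From now on $z_1,z_2,z_3$ are the complex zeros of $P$, with multiplicity.
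Vieta's formulas give
\begin{equation}\label{eq:vieta}
\sum z_i=p,\qquad \sum\frac1{z_i}=1,\qquad \prod z_i=pv .
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{LC}}]\label{thm:count}
The number of distinct positive equilibria of map \eqref{eq:map} is
\begin{itemize}
\item three if $R_1>0$;
\item two if $R_1=0$ and $(u,v)\neq(3,3)$;
\item one if $(u,v)=(3,3)$, where $R_1=0$ and the equilibrium is
      $\left(\frac23,\frac23\right)$;
\item one if $R_1<0$ and $uv>1$;
\item zero if $R_1<0$ and $uv\leq1$.
\end{itemize}
These cases partition the parameter set, so they give necessary and sufficient
conditions for each number.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:disc}, the discriminant of $P$ is
\[
p^4v^2-4p^3v^3-4p^4v+18p^3v^2-27p^2v^2=(pv)^2R_1 .
\]
If $R_1<0$, there is one real zero, and Proposition \ref{prop:equi} gives the
last two cases.

If $R_1\geq0$, all the $z_i$ are real, hence positive. By \eqref{eq:vieta} and
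the inequality between the arithmetic and harmonic means,
\begin{equation}\label{eq:nine}
p=\sum z_i\cdot\sum\frac1{z_i}\geq9,
\end{equation}
with equality only if the $z_i$ coincide. In particular $p>1$, so the positive
equilibria correspond to the distinct zeros of $P$. There are three if $R_1>0$.
If $R_1=0$, there are two unless $P$ has a triple zero. By \eqref{eq:vieta}, a
triple zero equals $3$ and forces $p=9$ and $pv=27$, that is, $u=v=3$.
Conversely, $u=v=3$ gives $P=(z-3)^3$ and $E(3)=\left(\frac23,\frac23\right)$.
\end{proof}

\section{Local Stability}

Linearizing map \eqref{eq:map} at an equilibrium $(x,y)$ gives the matrix
\[
J=\begin{bmatrix}1-a&au(1-2y)\\ bv(1-2x)&1-b\end{bmatrix}.
\]
As in \cite{LC}, we call the equilibrium \emph{stable} if both eigenvalues of
$J$ have modulus less than $1$. We call it \emph{unstable} if some eigenvalue
has modulus greater than $1$. The Jury criterion \cite{Jury} states that
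stability is equivalent to the three inequalities
\[
1-\Tr J+\Det J>0,\qquad 1+\Tr J+\Det J>0,\qquad 1-\Det J>0 .
\]
The first implies the second, because $\Tr J=2-a-b\geq0$. Put
\[
k=\frac1a+\frac1b,\qquad \mu=1-p(1-2x)(1-2y).
\]
Then $\Det J=1-a-b+ab\mu$, so the left sides of the first and third inequalities
are $ab\mu$ and $ab(k-\mu)$. Hence
\begin{equation}\label{eq:crit}
\text{the equilibrium is stable if and only if } 0<\mu<k .
\end{equation}
It is unstable if $\mu<0$, since the characteristic polynomial is then negative
at $1$, and also if $\mu>k$, since then $\Det J>1$.

At $E(z_i)$, the quantity $\mu$ takes the value
\[
\mu_i=2z_i+\frac{2p}{z_i}-p-3 .
\]
We use this formula for nonreal $z_i$ as well. The three values are the zeros of
the cubic
\[
Q(s)=s^3-(p-9)s^2-R_1s+(p-1)R_1,
\]
as we now show in the case that we need.

\begin{lemma}\label{lem:Q}
If $p>1$ and $R_1\neq0$, then $Q(s)=(s-\mu_1)(s-\mu_2)(s-\mu_3)$.
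\end{lemma}

\begin{proof}
By \eqref{eq:vieta}, $\sum\mu_i=2p+2p-3(p+3)=p-9$. The identity
$(z-1)P'(z)-P(z)=2z^3-(p+3)z^2+2pz$ gives
\[
\mu_i=\frac{(z_i-1)P'(z_i)}{z_i^2}.
\]
Here $\prod(z_i-1)=-P(1)=p-1$ and $\prod z_i^2=(pv)^2$, while
$\prod P'(z_i)=-\prod_{i<j}(z_i-z_j)^2=-(pv)^2R_1$. Therefore
$\prod\mu_i=-(p-1)R_1\neq0$. Finally, the $z_i$ are distinct, and setting $z=1$
in the partial fraction expansion
\[
\frac{z^2}{P(z)}=\sum\frac{z_i^2}{(z-z_i)P'(z_i)}
\]
gives $\sum1/\mu_i=1/(p-1)$. Multiplying by $\prod\mu_i$, we get
$\sum_{i<j}\mu_i\mu_j=-R_1$.
\end{proof}

\begin{remark}
The numbers $1-\mu_i$ are multipliers of fixed points of the composition of the
two reaction functions. Polynomials whose zeros are multipliers are a standard
device in one-dimensional dynamics; see, e.g., \cite{Zhang}. The relation
$\sum1/\mu_i=1/(p-1)$ is an instance of the holomorphic fixed point formula
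\cite{Milnor}. The long polynomial $R_3$, which is computed by resultants in
\cite{LC}, equals $a^3b^3Q(k)$.
\end{remark}

It remains to count the zeros of $Q$ in the interval $(0,k)$ that come from real
$z_i$.

\begin{theorem}\label{thm:stable}
Let $0<a,b\leq1$ and $k=1/a+1/b$. Assume that $uv>1$, $R_1\neq0$ and
$Q(k)\neq0$. Then the number of stable positive equilibria of map
\eqref{eq:map} is
\begin{itemize}
\item one if $R_1$ and $Q(k)$ have opposite signs;
\item two if $R_1>0$, $Q(k)>0$ and $\sqrt{uv}<1+\sqrt{k+4}$;
\item zero otherwise.
\end{itemize}
All other positive equilibria are unstable.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:Q}, no $\mu_i$ equals $0$ or $k$, so every positive
equilibrium is either stable or unstable.

Suppose that $R_1<0$, and let $z_1$ be the real zero of $P$. Then
$\mu_3=\overline{\mu_2}$, so
\[
\mu_1|\mu_2|^2=-(p-1)R_1>0,\qquad (k-\mu_1)\,|k-\mu_2|^2=Q(k)\neq0 .
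\]
Thus $\mu_1>0$, and $k-\mu_1$ has the sign of $Q(k)$. By \eqref{eq:crit}, the
only positive equilibrium is stable exactly when $Q(k)>0$.

Suppose that $R_1>0$. Then $p>9$ by \eqref{eq:nine}. The $\mu_i$ are real, with
negative product and positive sum, so we may number them so that
$\mu_1<0<\mu_2\leq\mu_3$. For $s>0$, the sign of $Q(s)$ is that of
$(s-\mu_2)(s-\mu_3)$. If $Q(k)<0$, then $\mu_2<k<\mu_3$ and exactly one
positive equilibrium is stable. If $Q(k)>0$, then either $k>\mu_3$ and two are
stable, or $k<\mu_2$ and none is.

To separate these two possibilities, put $w=\sqrt p>3$ and $m=(w+1)(w-3)>0$. We
have $m+9-p=-2(w-3)$, $m+1-p=-2(w+1)$ and $(w+1)(w-3)^3=p^2-8pw+18p-27$. Hence
\begin{align*}
Q(m)&=m^2(m+9-p)-R_1(m+1-p)\\
    &=2(w+1)\left[R_1-(w+1)(w-3)^3\right]
     =-8p(w+1)\left(\sqrt u-\sqrt v\right)^2\leq0 .
\end{align*}
So $\mu_2\leq m\leq\mu_3$, and the first possibility occurs exactly when $m<k$.
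Since $m=(w-1)^2-4$, this is the condition $w<1+\sqrt{k+4}$.
\end{proof}

For $u=v$, the threshold $1+\sqrt{k+4}$ can also be read from the closed-form
equilibria; compare \cite{Agiza,LHC}. For $k=2$ it is the classical value
$1+\sqrt6$ at which the $2$-cycle of the logistic map loses stability.

We now deduce the stability theorems of Li and Chen. Written in terms of $p$ and
$R_1$, the polynomials displayed in \cite{LC} are
\begin{align*}
S_3&=(p-3)R_1-4(p-11), & A_1&=p-15,\\
H_3&=a^3(p-1)R_1-2a^2R_1-4a(p-9)+8, & A_2&=R_1-(v-3)(p-11).
\end{align*}
In particular, $S_3=Q(2)$ and $H_3=a^3Q(2/a)$. The only work left is to show
that their conditions on $A_1$ and $A_2$ imply our bound on $uv$.

\begin{theorem}[{\cite[Theorem 2]{LC}}]\label{thm:best}
Let $a=b=1$. If $uv>1$ and $R_1S_3<0$, exactly one positive equilibrium is
stable. If $R_1$, $S_3$ and $A_2$ are positive and $A_1$ is negative, exactly
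two are stable.
\end{theorem}

\begin{proof}
Here $k=2$, so the first claim is part of Theorem \ref{thm:stable}. For the
second, we have $9<p<15$ by \eqref{eq:nine} and $A_1<0$, and it suffices to
prove $p<(1+\sqrt6)^2=7+2\sqrt6$. This is clear if $p\leq11$.

If $11<p<12$, put $D=p^2-14p+25$, whose larger zero is $7+2\sqrt6$. Since
$(12-p)(p-3)+D=p-11$, we have
\begin{align*}
(12-p)S_3+DA_2&=(p-11)\left[R_1-4(12-p)-D(v-3)\right]\\
&=(p-11)\left[4p(p-5)-4pu-(p-5)^2v\right]\\
&=-(p-11)\,v\,(2u-p+5)^2\leq0 .
\end{align*}
As $S_3$ and $A_2$ are positive, $D<0$, which gives the required bound.

The case $12\leq p<15$ cannot occur. Indeed, the inequality between the
arithmetic and geometric means would give
\[
\left[4pu+(5p-11)v\right]^2\geq16p^2(5p-11)
=(p^2+21p-60)^2+(p-12)(15-p)(p^2-11p+20),
\]
where the last term is nonnegative. Then
$A_2=(p^2+21p-60)-\left[4pu+(5p-11)v\right]\leq0$, contrary to the hypothesis.
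\end{proof}

\begin{theorem}[{\cite[Theorem 3]{LC}}]\label{thm:hom}
Let $a=b$. If $uv>1$ and $R_1H_3<0$, exactly one positive equilibrium is stable.
\end{theorem}

\begin{proof}
Here $k=2/a$, so $H_3$ has the sign of $Q(k)$, and Theorem \ref{thm:stable}
applies.
\end{proof}

\section{Concluding Remarks}

The three theorems of \cite{LC} follow from elementary properties of two cubics.
The zeros of $P$ give the nonzero equilibria (Proposition \ref{prop:equi} and
Theorem \ref{thm:count}), and the zeros of $Q$ decide their stability (Theorems
\ref{thm:stable}--\ref{thm:hom}). For $a=b=1$, the single inequality
$\sqrt{uv}<1+\sqrt6$ can replace the conditions on the auxiliary polynomials
$A_1$ and $A_2$. Unequal adjustment coefficients cause no extra difficulty: by
\eqref{eq:crit}, the stable equilibria do not change when both $a$ and $b$ are
replaced by their harmonic mean. We have not counted stable equilibria on the
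hypersurfaces $R_1=0$ and $Q(k)=0$, which the stability theorems of \cite{LC}
also exclude.

\end{document}
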